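# The Exact Complexity of Debt Swapping under Worst-Sum Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study debt swaps in Eisenberg–Noe financial networks under worst-sum shocks, where a given total loss of funds is distributed in the way that hurts a specific bank most. A swap is *positive* if neither of the two swapping banks is worse off for any shock size, and each is better off for some shock size. Papp and Wattenhofer introduced this notion, and left open whether the underlying shock functions have a short description in tree networks.

We first show that these functions can have exponentially many segments, even in a star. We then determine the complexity of the three basic questions about positive swaps. Checking whether a given swap is positive is $\mathrm{D}_2^p$-complete, deciding whether a positive swap exists is $\Theta_3^p$-complete, and deciding whether a positive exchange of entire portfolios exists is $\Sigma_3^p$-complete. The upper bounds hold in all networks. The lower bounds use numbers written in binary, and hold in trees of depth at most three. For trees with integer funds, we also compute the shock function in pseudo-polynomial time.

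## 1 Introduction

A bank that holds claims on other banks is exposed to every shock that hits its debtors. One way to reduce this exposure is *debt swapping*, proposed by Papp and Wattenhofer [12]: two creditors exchange incoming contracts of equal weight. No bank's total claims or liabilities change, but the two creditors may become more resilient.

The creditors do not know the size of the next shock. Each of them therefore looks at its *shock function*, which gives its worst-case assets for every shock size, and accepts a swap only if this function improves somewhere and gets worse nowhere. A swap that both of them accept is called *positive*.

Finding a worst-case shock is NP-hard in general, so it is natural to look for simple networks where positive swaps can be recognized efficiently. If the size of a shock is the number of banks it hits (the *worst-set* model), then trees are such networks [12]. If the size is the total amount of money lost (the *worst-sum* model), then the approach of [12] needs the shock functions to have few linear segments. The last appendix of [12] leaves open whether this is the case in trees.

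Our main goal is to show that this tractability result cannot be extended to the worst-sum model unless $\mathrm{P}=\mathrm{NP}$, and to find the exact complexity that takes its place.

We first characterize the positive swaps between two banks whose debtors are independent and hold more funds than they owe. Such a swap is positive exactly if certain sets of subset sums shrink for both banks. We also show that a star with $k$ debtors can have a shock function with $2^{k+1}-2$ segments, which is the maximum for trees up to a factor of $O(k)$.

We then turn to our main results. With numbers written in binary, checking a given swap is $\mathrm{D}_2^p$-complete, and deciding whether any positive swap exists is $\Theta_3^p$-complete, already in trees of depth three. If banks may exchange several contracts at once, then the existence question is $\Sigma_3^p$-complete, already in trees of depth two. Hence, unless the polynomial hierarchy collapses, each of these questions is strictly harder on *trees* under worst-sum shocks than on *arbitrary networks* under worst-set shocks.

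The last result can also be stated without any reference to finance. Given two multisets of positive integers, it is $\Sigma_3^p$-complete to decide whether they can exchange some of their elements so that both sets of subset sums strictly shrink.

## 2 Related Work

We use the network model of Eisenberg and Noe [4]. Debt swaps, portfolio swaps and positivity were defined by Papp and Wattenhofer [12], which is the work closest to ours. They prove that evaluating a shock function is NP-hard in acyclic networks in both worst-case models, and they give a dynamic program for worst-set shocks in trees. We reuse this dynamic program, and their observation that some worst shock hits at most one bank partially. The idea of making a swap positive by removing subset sums also comes from an example of theirs, which assumes a limit on the shock size.

Froese, Hoefer and Wilhelmi [5] study sequences of swaps without shocks, and obtain PLS-completeness and PSPACE-completeness results for local optimization and reachability. Hoefer, Ventre and Wilhelmi [8] study the related operation of claims trading. In these settings, a single operation can be evaluated by clearing the network twice. Our lower bounds concern a single operation.

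Worst-case shocks of a given total size were studied by Hemenway and Khanna [7], who prove NP-hardness in a model with cross-holdings and failure costs. Calafiore, Della Rossa and Proskurnikov [1] analyze the piecewise linear structure of worst-case loss curves under asset price shocks. We are not aware of an earlier lower bound for worst-sum swaps in trees, or of one beyond NP-hardness in any class of networks.

Several problems about sums of integers are complete for the second level of the polynomial hierarchy. Examples are deciding whether an interval contains a number that is not a subset sum [3], and the containment of linear sets [2, 13]. A swap is more constrained, since the numbers removed from one multiset are added to the other, and both resulting containments must be strict. We therefore reduce directly from quantified formulas [14, 17]. Our Lemma 7, where an adversary forbids one value of each of several linear forms, is in the spirit of the hardness results for group coloring [10] and the covering radius [6]. We also use standard techniques for bounding variable occurrences [15], merging equations [9] and counting oracle answers [16].

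## 3 Model and motivation

### 3.1 Financial networks

A network consists of $n$ banks. Bank $u$ has *funds* $e_u\ge 0$ and owes $l_{u,v}\ge 0$ to each other bank $v$. If $l_{u,v}>0$, we speak of a *contract* of *weight* $l_{u,v}$. We write $l_u=\sum_v l_{u,v}$ and $E=\sum_u e_u$. All numbers are rationals written in binary.

Given recovery rates $r\in[0,1]^n$, bank $u$ pays $r_u l_{u,v}$ to $v$, and the *assets* of $v$ are $a_v=e_v+\sum_u r_u l_{u,v}$. The vector $r$ is a *clearing vector* if $r_u=1$ whenever $a_u\ge l_u$, and $r_u=a_u/l_u$ otherwise. Assets always refer to the greatest clearing vector, which exists by Tarski's theorem [4].

A network is a *tree* if its contracts form a tree when directions are ignored. In our constructions, all contracts point towards a root, and the *depth* is the largest distance from the root.

### 3.2 Shock models

A *shock* is a vector $x$ with $0\le x_u\le e_u$, and its *size* is $|x|=\sum_u x_u$. Let $a_v(x)$ denote the assets of $v$ when the funds are reduced to $e-x$. The *worst-sum shock function* of $v$ is
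$$f_v(\rho)=\min\{a_v(x): |x|=\rho\},\qquad \rho\in[0,E].$$

The function $a_v(x)$ is concave and non-increasing, and $f_v$ is continuous and piecewise linear (see Appendix A). In particular, we may replace $|x|=\rho$ by $|x|\le\rho$. We call $L_v(\rho)=f_v(0)-f_v(\rho)$ the *loss function* of $v$.

In the *worst-set* model, the argument of the shock function is instead the number of banks that lose all their funds. We only use this model for comparison.

### 3.3 Motivation: independent debtors

A *simple debtor* is a bank with no incoming contract, a single outgoing contract of some weight $w$, and funds $c\cdot w$ for some $c>1$. We call $c$ its *cover ratio*. A *double star* consists of two banks $v_1,v_2$ without funds, each with its own set of simple debtors. To make the network a tree, we let both $v_1$ and $v_2$ owe $1$ to a root without funds. This does not affect their assets.

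For a multiset $A$ of numbers, let $\sigma(A)$ be its total, and let $S(A)$ be its set of subset sums, including $0$. Unions of multisets add multiplicities.

**Lemma 1.** *Assume that $v$ has no funds, and that its debtors are simple, with cover ratio $c$ and weights $A$. Then*
$$L_v(\rho)=\max_{s\in S(A)}\ \min\big(s,\ \rho-(c-1)s\big).$$

*Proof.* A debtor $u$ of weight $w_u$ falls short of its obligation by $\max(0,\,x_u-(c-1)w_u)$. The loss of $v$ is therefore the maximum of $\sum_{u\in U}(x_u-(c-1)w_u)$ over all sets $U$ of debtors. If $U$ has total weight $s$, then the largest value of this sum for $|x|\le\rho$ is $\min(\rho,cs)-(c-1)s$. ∎

For an example, let $c=2$, let $v_1$ hold the weights $\{2,2,3,3\}$, and let $v_2$ hold $\{2,3,4\}$. If $v_1$ trades $\{3,3\}$ for $\{2,4\}$, then the subset sums change as follows.

| | before | after |
|---|---|---|
| $v_1$ | $0,2,3,4,5,6,7,8,10$ | $0,2,4,6,8,10$ |
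| $v_2$ | $0,2,3,4,5,6,7,9$ | $0,3,6,9$ |

By Lemma 1, neither loss function increases anywhere. The loss of $v_1$ at $\rho=6$ drops from $3$ to $2$, and the loss of $v_2$ at $\rho=4$ drops from $2$ to $1$. Thus both banks gain, although all debtors are independent and equally well funded.

### 3.4 Swapping and terminology

We follow the definitions of [12]. Let $v_1\neq v_2$ be two banks, called the *acting nodes*. Let $U_1$ and $U_2$ be sets of further banks, where each bank in $U_i$ has a contract towards $v_i$ and none towards the other acting node. Assume that the two sets of contracts have the same total weight. A *portfolio swap* redirects the first set to $v_2$ and the second set to $v_1$. A *swap* is the special case $|U_1|=|U_2|=1$. Primes refer to the network after the operation.

We write $f\ge g$ for pointwise inequality, and $f>g$ if also $f\ne g$. The operation is *positive* if $f'_{v_1}>f_{v_1}$ and $f'_{v_2}>f_{v_2}$. We study three problems.

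- **Swap Checking:** given a network and a swap, is the swap positive?
- **Swap Existence:** given a network, does it have a positive swap?
- **Portfolio Existence:** given a network, does it have a positive portfolio swap?

Our proofs for the last two problems also apply if the acting nodes are part of the input.

The class $\mathrm{D}_2^p$ consists of the intersections of a $\Sigma_2^p$ language with a $\Pi_2^p$ language. The class $\Theta_3^p$ consists of the languages decidable in polynomial time with non-adaptive queries to a $\Sigma_2^p$ oracle. We have $\Sigma_2^p\cup\Pi_2^p\subseteq \mathrm{D}_2^p\subseteq\Theta_3^p\subseteq\Sigma_3^p$. For 3-CNF formulas $\varphi$, deciding $\forall y\,\exists z\,\varphi$ is $\Pi_2^p$-complete, and deciding $\exists x\,\forall y\,\exists z\,\varphi$ is $\Sigma_3^p$-complete [14, 17]. All reductions are polynomial-time many-one reductions.

## 4 Shock functions in trees

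### 4.1 Positive swaps in double stars

We first show that the effect in our example is the only source of positive swaps in a double star. For an acting node, let $A_c$ denote the multiset of weights of its debtors with cover ratio $c$.

**Theorem 2.** *A portfolio swap between $v_1$ and $v_2$ in a double star is positive if and only if, for each of the two banks, $S(A'_c)\subseteq S(A_c)$ holds for all $c$, and the inclusion is strict for some $c$.*

*Proof.* The swap does not change $f_v(0)$ for an acting node $v$, so $f'_v\ge f_v$ is equivalent to $L'_v\le L_v$.

The value $L_v(\rho)$ is obtained by splitting $\rho$ among the cover ratios in the worst way, and applying Lemma 1 to each part. This expression depends only on the sets $S(A_c)$, and it is monotone in them. Hence the inclusions imply $L'_v\le L_v$, and if they are all equalities, then $L_v'=L_v$.

Conversely, assume that $L'_v\le L_v$ for both acting nodes. For $\lambda\in(0,1)$, define
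$$h_v(\lambda)=\max_\rho\,\big(L_v(\rho)-\lambda\rho\big).$$
Written as a maximum over shocks, this separates into one term per bank. A debtor of the other acting node contributes $-\lambda x_u$, which is maximal only at $x_u=0$. A debtor of $v$ with weight $w$ and ratio $c$ contributes
$$\max\big(0,\,x_u-(c-1)w\big)-\lambda x_u .$$
This first strictly decreases and then strictly increases. It can therefore only be maximal at $x_u=0$, with value $0$, or at $x_u=cw$, with value $w(1-\lambda c)$. Thus
$$h_v(\lambda)=\sum_c \sigma(A_c)\cdot\max(0,\,1-\lambda c).$$

It follows that the swap preserves $h_{v_1}+h_{v_2}$. Since $h'_v\le h_v$ for both banks, we get $h'_v=h_v$ for both. The slope of $h_v$ jumps by $c\,\sigma(A_c)$ at $\lambda=1/c$, so $\sigma(A'_c)=\sigma(A_c)$ for every $c$.

Now set $\lambda=1/c$. A maximizing shock removes all funds from the debtors of $v$ with ratio below $c$, and none from those with ratio above $c$. For each debtor with ratio $c$, it may do either. The set of maximizing sizes $\rho$ is therefore exactly
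$$\sum_{\tilde c<c}\tilde c\,\sigma(A_{\tilde c})\;+\;c\cdot S(A_c).$$
Since $L'_v\le L_v$ and $h'_v=h_v$, every maximizer after the swap was also a maximizer before. This gives $S(A'_c)\subseteq S(A_c)$. If $L'_v=L_v$, then the maximizers coincide, and so $S(A'_c)=S(A_c)$. ∎

In particular, $v_1$ and $v_2$ have no positive portfolio swap unless some cover ratio occurs at both of them. Section 5 considers the opposite case, where all debtors have the same cover ratio.

### 4.2 The number of segments

We can now answer the question of [12] about the description size of shock functions.

**Theorem 3.** *Consider tree networks in which $k\ge1$ banks have non-zero funds.*

1. *There is a star where $f_v$ has $2^{k+1}-2$ linear segments.*
2. *Every $f_v$ has at most $(k+1)(2^k-1)$ segments.*
3. *If all funds are integers, then $f_v$ has at most $(k+1)E$ segments, and it can be computed in time polynomial in $E$ and the input size.*

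*Proof.* For the first claim, apply Lemma 1 with $c=2$ and $A=\{1,2,4,\dots,2^{k-1}\}$. For each $s=0,\dots,2^k-2$, the loss equals $s$ on $[2s,2s+1]$, and it has slope $1$ on $[2s+1,2s+2]$.

For the upper bounds, note that each bank $u$ has at most one directed path to $v$. Let $\gamma_u$ be the product of the shares $l_{w,w'}/l_w$ over the contracts $(w,w')$ of this path, with $\gamma_v=1$, and let $\gamma_u=0$ if there is no path. Fix all coordinates of a shock except $x_u$. Induction along the path gives
$$a_v(x)=\min(C_1,\ C_2-\gamma_u x_u)\tag{1}$$
for some constants $C_1,C_2$.

By concavity, some worst shock of size $\rho$ is a vertex of the polytope of such shocks. It removes all funds of a set $U$, and takes the remainder from a single bank $u$. While $\rho$ stays strictly between two consecutive subset sums of the funds, the feasible pairs $(U,u)$ do not change. On such an interval, $f_v$ is a minimum of functions of the form (1). It is thus concave, and its slopes lie in a set of size $k+1$. There are at most $2^k-1$ such intervals, and at most $E$ if the funds are integers.

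Finally, assume integer funds, and let $\rho=j+\theta$ with $j$ an integer and $0<\theta<1$. Some worst shock has the form $x+\theta\mathbf 1_u$ with $x$ integral and $x_u<e_u$. By (1), its value is
$$\min\big(a_v(x),\ a_v(x+\mathbf 1_u)+\gamma_u(1-\theta)\big).$$
Let $g_u(j+1)$ be the minimum of $a_v$ over the integral shocks of size at most $j+1$ that take at least $1$ from $u$. Then
$$f_v(j+\theta)=\min\Big(f_v(j),\ \min_u\big(g_u(j+1)+\gamma_u(1-\theta)\big)\Big).$$

Banks without a path to $v$ can be ignored here, and $f_v(j)$ is also attained by an integral shock. The values $f_v(j)$ and $g_u(j+1)$ can hence be found with the dynamic program of [12]. For each bank and each budget in $\{0,\dots,E\}$, we store the smallest assets obtainable by shocking this bank and its subtree. We merge the tables of its debtors one at a time, trying all splits of the budget. ∎

Hence Swap Checking is solvable in polynomial time if the funds are polynomially bounded integers and the network is a tree before and after the swap. Our lower bounds will use exponentially large numbers.

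## 5 Complexity analysis

Exponentially many segments do not in themselves make a comparison hard, since one might compare two functions without writing them down. We now prove our two main results.

**Theorem 4.** *In the worst-sum model, Swap Checking is $\mathrm{D}_2^p$-complete and Swap Existence is $\Theta_3^p$-complete. Both lower bounds hold in trees of depth three.*

**Theorem 5.** *In the worst-sum model, Portfolio Existence is $\Sigma_3^p$-complete. The lower bound holds in double stars.*

The upper bounds are proved in Appendix A. For the lower bounds, we fix an arbitrary rational $c>1$, and give this cover ratio to every simple debtor. By Theorem 2, we can then describe an acting node by a multiset of weights, and an exchange is positive exactly if both sets of subset sums strictly shrink. All our simple debtors will have integer weights larger than $1$.

### 5.1 The ladder gadget

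The main difficulty is that the same contracts must play different roles for the two banks. We handle this with a gadget that lets a bank compare contracts by their residues modulo a number of our choice. The two banks will use coprime moduli.

An *$m$-ladder* is a set $\Lambda=\{m,2m,4m,\dots,2^hm\}$. Its subset sums are all the multiples of $m$ in $[0,\sigma(\Lambda)]$.

For multisets of positive integers, we say that $A$ *undercuts* $A'$ modulo $m$ if for every $s'\in S(A')$ there is an $s\in S(A)$ with $s\le s'$ and $s\equiv s' \pmod m$. This relation is transitive. It holds in particular if $A'$ is obtained from $A$ by removing elements and adding multiples of $m$.

**Lemma 6.** *Let $\Lambda$ be an $m$-ladder, and let $\sigma(A)=\sigma(A')\le\sigma(\Lambda)$. If $A$ undercuts $A'$ modulo $m$, then $S(A'\cup\Lambda)\subseteq S(A\cup\Lambda)$.*

*Proof.* Let $t=s'+jm$ with $s'\in S(A')$ and $0\le jm\le\sigma(\Lambda)$. Assume first that $t\le\sigma(\Lambda)$. Choose $s\in S(A)$ with $s\le s'$ and $s\equiv s'$. Then $t-s$ is a multiple of $m$ in $[0,\sigma(\Lambda)]$, so $t\in S(A\cup\Lambda)$.

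Otherwise, let $T=\sigma(A)+\sigma(\Lambda)$. Both sets of subset sums are invariant under $t\mapsto T-t$. Since $T-t<\sigma(A)\le\sigma(\Lambda)$, the first case applies to $T-t$. ∎

Whenever we give a bank a ladder, we take the shortest one whose total is at least that of the bank's other weights. This adds polynomially many debtors.

### 5.2 Single swaps

We say that a multiset $F$ *covers* $\mathbb Z_m$ if its subset sums attain every residue modulo $m$. The following lemma is proved in Appendix B.

**Lemma 7.** *For every $\forall\exists$ 3-CNF sentence $\Phi$, one can compute in polynomial time a polynomially bounded number $J\geq 1$ with the following property. Given $J$ distinct primes larger than $27$ with product $m$, one can construct a multiset of residues that covers $\mathbb Z_m$ if and only if $\Phi$ is true. The construction takes time polynomial in $|\Phi|$ and the largest prime.*

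A bank that already covers all residues is not affected by further large contracts, while any other bank is.

**Lemma 8.** *Let $m,m'$ be coprime, and let $F$ and $Q$ consist of positive multiples of $m'$. Assume that every element of $Q$ exceeds $\sigma(F)$, and that some element of $Q$ is congruent to $1$ modulo $m$.*

1. *If $F$ covers $\mathbb Z_m$, then every $A\supseteq F$ undercuts $A\cup Q$ modulo $mm'$.*
2. *Otherwise, $S(F\cup Q)$ attains a residue modulo $m$ that $S(F)$ does not.*

*Proof.* In the first case, consider a subset of $A\cup Q$ that uses an element of $Q$. Replace its part in $F\cup Q$ by a subset of $F$ with the same residue modulo $m$. This preserves the residue modulo $mm'$ and decreases the sum. In the second case, the residues attained by $S(F)$ form a non-empty proper subset of $\mathbb Z_m$. Such a set is not closed under adding $1$. ∎

These tools allow us to encode an independent pair of sentences in each available swap.

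**Lemma 9.** *Given $\forall\exists$ 3-CNF sentences $\Phi_1,\Psi_1,\dots,\Phi_k,\Psi_k$, one can construct in polynomial time a tree of depth three with $k$ designated swaps, such that the $i$-th swap is positive if and only if $\Phi_i$ is true and $\Psi_i$ is false. No other swap in the network is positive.*

*Proof.* Apply Lemma 7 with disjoint sets of primes to obtain a pair $(F_i,m_i)$ for each $\Phi_i$, and a pair $(G_i,n_i)$ for each $\Psi_i$. Take $k$ further primes $\pi_1,\dots,\pi_k$. We use the smallest primes above $27$ for all of this, so they are polynomially bounded. Define
$$M=\prod_i m_i\pi_i,\qquad N=\prod_i n_i .$$
By the Chinese remainder theorem, we can represent each element of $F_i$ by a multiple of $M/m_i$ in $[M,2M)$, and each element of $G_i$ by a multiple of $N/n_i$ in $[N,2N)$. Let $R$ be the smallest multiple of $MN$ that exceeds the total of all these numbers. Choose $p_i,q_i\in(R,2R)$ such that
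$$p_i\equiv 1 \pmod{\pi_i},\qquad p_i\equiv 0 \pmod{MN/\pi_i},$$
$$q_i\equiv 1 \pmod{m_in_i},\qquad q_i\equiv 0 \pmod{MN/(m_in_i)}.$$
Let $W_i=(i+2)R$, and define the *bundles*
$$P_i=\{p_i,\ W_i-p_i\},\qquad Q_i=\{q_i,\ W_i-q_i\}.$$
Both have total $W_i$, and all their elements exceed $R$.

We start from a double star where $v_1$ holds all $F_i$, all $P_i$ and an $M$-ladder, while $v_2$ holds all $G_i$, all $Q_i$ and an $N$-ladder. We then route the two contracts of each bundle through a new bank that has no funds and owes $W_i$ to the holder of the bundle. This bank forwards everything it receives, so the shock functions of $v_1$ and $v_2$ are the same as in the double star. The $i$-th designated swap exchanges the two contracts of weight $W_i$, and it has the effect of exchanging $P_i$ for $Q_i$.

*Effect on $v_1$.* Let $A$ consist of the weights of $v_1$ outside $P_i$ and the ladder.

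Assume that $\Phi_i$ is true. Modulo $M$, the multiset $A\cup P_i$ undercuts $A$, which undercuts $A\cup Q_i$ by Lemma 8. By Lemma 6, the swap creates no new subset sum. Moreover, all weights of $v_1$ after the swap are divisible by $\pi_i$, so the subset sum $p_i$ disappears.

Assume that $\Phi_i$ is false. Before the swap, all weights of $v_1$ outside $F_i$ are divisible by $m_i$. By Lemma 8, the swap creates a subset sum with a new residue modulo $m_i$.

Hence the subset sums of $v_1$ strictly shrink if and only if $\Phi_i$ is true.

*Effect on $v_2$.* Let $C$ consist of the weights of $v_2$ outside $Q_i$ and the ladder. The elements of $P_i$ are multiples of $N$, so $C\cup Q_i$ undercuts $C\cup P_i$ modulo $N$. By Lemma 6, the swap never creates a new subset sum.

If $\Psi_i$ is true, then $C\cup P_i$ undercuts $C$, which undercuts $C\cup Q_i$ by Lemma 8. Thus no subset sum disappears either.

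If $\Psi_i$ is false, we use the fact that after the swap, all weights of $v_2$ outside $G_i$ are divisible by $n_i$. By Lemma 8, some residue modulo $n_i$ disappears.

Hence the subset sums of $v_2$ strictly shrink if and only if $\Psi_i$ is false.

*Other swaps.* No simple debtor has weight $W_i$: the elements of $F_j$ and $G_j$ are smaller than $R$, and the elements of bundles and ladders are not divisible by $MN$. The only contracts of weight $1$ share the root as their creditor. Any other swap therefore exchanges two simple debtors of equal weight, and thus of equal funds. This leaves the shock functions of the acting nodes unchanged. ∎

*Proof of the lower bounds in Theorem 4.* Deciding whether $\Phi$ is true and $\Psi$ is false is $\mathrm{D}_2^p$-complete by the definition of this class. The case $k=1$ of Lemma 9 thus settles Swap Checking.

Now consider a language in $\Theta_3^p$, and an input on which its machine asks $\ell$ non-adaptive queries. For $i=0,\dots,\ell$, consider two statements:

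- $Y_i$: at most $i$ queries have the answer yes;
- $X_i$: there is a set of exactly $i$ queries that all have the answer yes, and the machine accepts when precisely these queries are answered with yes.

If both hold, then the set in $X_i$ is the true set of yes-queries. The input is hence accepted if and only if $X_i$ and $Y_i$ both hold for some $i$. Since $Y_i$ and the negation of $X_i$ are $\Pi_2^p$ statements, we can express them by $\forall\exists$ sentences $\Phi_i$ and $\Psi_i$, respectively. Lemma 9 completes the reduction to Swap Existence. ∎

### 5.3 Portfolio swaps

The choice of a portfolio provides one more quantifier. To use it, we need to control which sets of contracts are harmless to $v_1$. The next lemma, also proved in Appendix B, lets us prescribe these sets by a circuit.

**Lemma 10.** *Let $I$ be a non-empty finite set, and let $\chi(u,z)$ be a Boolean circuit with $u\in\{0,1\}^I$ and $\chi(0,0)=1$. Call $U\subseteq I$ safe if $\chi(\mathbf 1_U,z)=1$ for some $z$. One can compute in polynomial time a number $m$ coprime to $30$, integers $\alpha_i$ for $i\in I$, and a multiset $K$ of residues modulo $m$, not all zero, such that for every $g\in\{-1,0,1\}^I$,*
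$$\sum_i g_i\alpha_i \text{ is congruent modulo } m \text{ to a subset sum of } K \iff \{i: g_i\neq 0\}\text{ is safe.}$$

*Proof of the lower bound in Theorem 5.* Consider a sentence
$$\exists x_1\dots x_k\ \forall y_{k+1}\dots y_\ell\ \exists z\ \varphi,\qquad 1\le k<\ell.$$
Let $I$ contain a *true label* and a *false label* for each $x_j$, and a single label for each $y_j$. We write $j(i)$ for the index of the variable of label $i$.

A set $U\subseteq I$ is *consistent* if it contains exactly one label of each $x_j$. It then encodes an assignment of $x$ and $y$, where $y_j$ is true if its label is in $U$. A consistent set is *full* if it contains the labels of all $y_j$.

Let $\chi(\mathbf 1_U,z)=1$ if $U$ is inconsistent, or if its assignment satisfies $\varphi$ together with $z$. The empty set is inconsistent, so $\chi(0,0)=1$. The consistent subsets of a full set encode one fixed $x$ with every possible $y$. Therefore
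$$\text{the sentence is true}\iff\text{some full set has only safe subsets.}\tag{2}$$

*Construction.* Apply Lemma 10, and represent the elements of $K$ by multiples of $30$ in $[1,30m]$. For each label $i$, choose $\varepsilon_i\in[0,30m)$ such that $\varepsilon_i\equiv\alpha_i \pmod m$, $\varepsilon_i$ is divisible by $15$, and $\varepsilon_i$ is odd exactly if $i$ is the label of $y_\ell$. Let $R$ be the smallest multiple of $30m$ above $\sigma(K)+\sum_i\varepsilon_i$. Set $d_i=2$ for the false labels and $d_i=1$ for all other labels, and define
$$b_i=d_i\cdot 11^{j(i)}R+\varepsilon_i,\qquad \bar b_i=(5-d_i)\cdot 11^{j(i)}R-\varepsilon_i,$$
$$w=5R\sum_{j=1}^{\ell}11^j-\sigma(K).$$

Bank $v_1$ holds $K$, $w$ and a $3m$-ladder. Bank $v_2$ holds all $b_i$, all $\bar b_i$ and a $10$-ladder. For $U\subseteq I$, let $B_U=\{b_i,\bar b_i: i\in U\}$. Every element of $B_I$ is a multiple of $15$ that exceeds $\sigma(K)$. For every full set $U$, we have $\sigma(B_U)=\sigma(K)+w$.

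*A true sentence gives a positive swap.* Take a full set $U$ as in (2), and exchange $K\cup\{w\}$ for $B_U$.

Bank $v_2$ only receives multiples of $10$, so it gains no subset sum by Lemma 6. It gives away its only two odd weights, so its subset sums strictly shrink.

For $v_1$, consider a non-empty subset of $B_U$. Its sum is congruent modulo $m$ to $\sum_i g_i\alpha_i$ for some $g\in\{-1,0,1\}^I$ supported in $U$. This support is safe, so some subset of $K$ has the same residue modulo $m$. Both sums are divisible by $3$, and the sum from $K$ is smaller. Thus $K\cup\{w\}$ undercuts $B_U$ modulo $3m$, and $v_1$ gains no subset sum by Lemma 6.

Now take an element $\kappa\in K$ that is not divisible by $m$. After the swap, each weight of $v_1$ is either a multiple of $m$ or larger than $\kappa$. The subset sum $\kappa$ therefore disappears, and the swap is positive.

*A positive swap gives a true sentence.* The root cannot be an acting node. It could only offer one contract of weight $1$, and all contracts held by $v_1$ and $v_2$ are heavier. So consider a positive portfolio swap between $v_1$ and $v_2$.

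Any weight that a bank receives must be one of its old subset sums. The old subset sums of $v_1$ are divisible by $3$, while no element of the $10$-ladder is. The old subset sums of $v_2$ are divisible by $5$, while no element of the $3m$-ladder is. Hence no ladder element moves.

Bank $v_2$ thus gives away a non-empty set $B\subseteq B_I$. Since $\sigma(B)>\sigma(K)$, it must receive $w$, together with some part of $K$. Let $h_j\in\{0,\dots,10\}$ be the sum of the coefficients $d_i$ or $5-d_i$ over the elements of $B$ with $j(i)=j$. The two totals are equal, so
$$R\cdot\Big|\sum_j (h_j-5)\,11^j\Big|\ \le\ \sigma(K)+\sum_i\varepsilon_i\ <\ R .$$
The sum on the left is therefore $0$, and uniqueness of base-$11$ representations gives $h_j=5$ for all $j$. The available coefficients are $1,4,2,3$ for a variable $x_j$, and $1,4$ for a variable $y_j$. The only ways to obtain $5$ are $1+4$ and $2+3$. Thus $B=B_U$ for a full set $U$.

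Finally, let $U_0\subseteq U$. The number $\sum_{i\in U_0}b_i$ is a subset sum of $v_1$ after the swap, and hence also before. Since $w\equiv-\sigma(K)\pmod m$, every old subset sum is congruent to $s$ or $-s$ for some $s\in S(K)$. Lemma 10, applied to $g=\mathbf 1_{U_0}$ or $g=-\mathbf 1_{U_0}$, shows that $U_0$ is safe. By (2), the sentence is true. ∎

If two multisets exchange elements and neither gains a subset sum, then neither total increases, so the exchanged parts automatically have equal totals. The formulation about multisets in Section 1 is therefore exactly the question of whether $v_1$ and $v_2$ have a positive portfolio swap in a double star with a common cover ratio.

For comparison, a worst-set shock function consists of only $n+1$ values, and each can be found by binary search with an NP oracle. In that model, the first two problems thus lie in $\mathrm{P}^{\mathrm{NP}}$ and the third lies in $\Sigma_2^p$, for arbitrary networks. Together with Theorems 4 and 5, this gives the separation claimed in Section 1.

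## 6 Conclusion

We have determined the complexity of recognizing and detecting positive swaps under worst-sum shocks. Trees of depth three are already as hard as general networks, so the difficulty requires neither cycles nor shared exposures. It comes from demanding a guarantee for every shock size at once.

Our lower bounds rely on large numbers and on the exact comparison of shock functions. For checking a swap that turns a tree into a tree, Theorem 3 shows that small integer funds remove the difficulty. It remains open whether the same completeness results hold in general networks with small numbers, and whether the upper bounds above for the worst-set model are tight.

## A Basic properties and upper bounds

In this appendix, the network is arbitrary. We call a rational number *short* if its encoding length is bounded by a suitable fixed polynomial in the input size.

**Assets.** By Tarski's theorem, the greatest clearing vector after a shock $x$ is the greatest $r\in[0,1]^n$ that satisfies
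$$l_ur_u-\sum_w l_{w,u}r_w\le e_u-x_u\qquad\text{for all }u$$
(see also [4]). Thus $a_v(x)$ is the maximum of $e_v-x_v+\sum_w l_{w,v}r_w$ under these constraints, which shows that it is non-increasing in $x$.

This linear program is feasible and bounded. Its dual has non-negative variables, and a feasible region that does not depend on $x$. The dual optimum is attained at a vertex, and vertices have short coordinates [11]. Hence $a_v(x)$ is the minimum of finitely many affine functions of $x$ with short coefficients. In particular, it is concave.

**Shock functions.** A single affine function is minimized over the shocks of size $\rho$ by removing funds greedily, in the order of its coefficients. The result is a continuous function of $\rho$ with at most $n$ segments, each on a line with short coefficients. The function $f_v$ is the minimum of finitely many such functions, so it is continuous and piecewise linear. Each of its breakpoints is the intersection of two distinct lines with short coefficients, and hence has short coordinates.

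**Upper bounds in Theorems 4 and 5.** For rational $\rho$ and $t$, the statement $f_v(\rho)\le t$ is in NP: we guess a vertex of the polytope of shocks of size $\rho$, and solve the linear program above.

If $f'_v\ge f_v$ fails, then it fails at $0$, at $E$, or at a breakpoint of one of the two functions. It therefore fails if and only if there are short $\rho$ and $t$ such that $f'_v(\rho)\le t$ holds and $f_v(\rho)\le t$ does not. This is a $\Sigma_2^p$ statement, and the same argument applies with the two functions exchanged.

An operation is positive exactly if $f'_v\ge f_v$ holds for both acting nodes, and $f_v\ge f'_v$ fails for both. The first condition is in $\Pi_2^p$ and the second is in $\Sigma_2^p$, so checking a swap or a portfolio swap is in $\mathrm{D}_2^p$. There are polynomially many swaps, and we can check them all with non-adaptive queries, so Swap Existence is in $\Theta_3^p$. Guessing a portfolio swap and checking it with two queries places Portfolio Existence in $\Sigma_3^p$. ∎

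## B Encoding formulas by residues

### B.1 Proof of Lemma 7

**Normal form.** We replace each universal variable $y$ in the formula by a new existential variable $y'$, and add the clauses $(\neg y\vee y')$ and $(y\vee\neg y')$. We then replace each existential variable with $h\ge2$ occurrences by $h$ copies, one per occurrence, and link the copies by the clauses $(\neg z_1\vee z_2),\dots,(\neg z_h\vee z_1)$. This preserves the truth value.

Now each universal variable occurs exactly once positively and once negatively, and each existential variable occurs at most twice with each sign. We may assume that there is at least one clause, and that each clause has between one and three literals.

**Affine forms.** For each variable, we introduce two bits $s,t\in\{0,1\}$. Each occurrence $o$ of the variable receives a form $\lambda_o$ with values in $\{0,1,2\}$:

| | positive occurrence | negative occurrence |
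|---|---|---|
| existential variable | $s+t$ | $s-t+1$ |
| universal variable | $s$ | $t$ |

For a clause with occurrences $o_1,\dots,o_h$, we create the form $\sum_{i=1}^h 3^{i-1}\lambda_{o_i}$. For each universal variable, we create two *extra forms*, both equal to $s+2t$. Let $H_1,\dots,H_J$ be the list of all clause forms and extra forms. Their values lie in $\{0,\dots,26\}$.

A setting of the bits *avoids* a vector $b\in\mathbb Z^J$ if $H_j\ne b_j$ for all $j$. Given $b$, we assign a digit $b_o\in\{0,1,2\}$ to each occurrence. If $H_j$ belongs to a clause with $h$ literals and $0\le b_j<3^h$, then we use the ternary digits of $b_j$. Otherwise $H_j\neq b_j$ holds automatically, and we use the digit $0$.

An occurrence is *free* if $\lambda_o\ne b_o$. A clause with a free occurrence satisfies $H_j\neq b_j$, and the converse holds when $0\le b_j<3^h$.

**If $\Phi$ is true, then every $b$ can be avoided.** Consider the four settings of the bits of a universal variable. Its two extra forms exclude at most two of them, and at most one setting leaves neither occurrence free. We choose a remaining setting. We set the variable to true if its positive occurrence is free, and to false otherwise. In both cases, the occurrence of its true literal is free.

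We extend this assignment to a satisfying one. The true literal of an existential variable has at most two occurrences. They share the same form, and this form attains three values, so we can choose the bits of the variable to make these occurrences free. Every clause now has a free occurrence, and $b$ is avoided.

**If $\Phi$ is false, then some $b\in\{0,\dots,26\}^J$ cannot be avoided.** Fix an assignment of the universal variables that has no satisfying extension. For the clause forms, choose $b_j$ so that all digits are $b_o=1$. For each universal variable, use the two extra forms to exclude the two settings where the form of its false literal is $0$.

Assume that some setting avoids $b$. Then the occurrence of a false universal literal has value $1$, so it is not free. Set each existential variable to true exactly if its bits satisfy $s=t$. A positive occurrence is free exactly if $s+t\ne1$, that is, if $s=t$. A negative occurrence is free exactly if $s\ne t$. Hence every free occurrence is a true literal. Every clause has a free occurrence, so the formula is satisfied, which is a contradiction.

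**The multiset.** Let $p_1,\dots,p_J$ be the given primes, and identify $\mathbb Z_m$ with $\prod_j\mathbb Z_{p_j}$. For each bit, we add to $F$ the vector of its coefficients in $H_1,\dots,H_J$. For each $j$, we also add $p_j-2$ copies of the $j$-th unit vector. These copies generate every value in coordinate $j$ except $-1$.

Let $H_j(0)$ be the constant term of $H_j$. A vector $\tau$ is then a subset sum of $F$ exactly if some setting of the bits satisfies
$$H_j\not\equiv\tau_j+H_j(0)+1\pmod{p_j}\qquad\text{for all }j .$$
As $\tau$ varies, the right-hand sides run through all vectors $b$ with $0\le b_j<p_j$. Since $0\le H_j<p_j$, the condition says that the setting avoids $b$. Thus $F$ covers $\mathbb Z_m$ if and only if $\Phi$ is true. ∎

### B.2 Proof of Lemma 10

We first compute $\neg\chi$ with AND and XOR gates only, and without constants. We start from a circuit of AND and NOT gates. We compute the disjunction $o$ of all inputs, using $y\vee y'=y\oplus y'\oplus(y\wedge y')$, and replace each gate $\neg y$ by $o\oplus y$. The new circuit is correct on every non-zero input. On the zero input it outputs $0$, which is also correct because $\chi(0,0)=1$.

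Next, we write a system of homogeneous linear equations in $g$ and in auxiliary $0/1$ variables.

- For each $i\in I$, we require $g_i=g_i^+-g_i^-$ with new auxiliary variables $g_i^+,g_i^-$. We use a further gate $g_i^+\oplus g_i^-$ as the input $u_i$ of the circuit. The inputs $z$ are also auxiliary variables.
- For each gate with inputs $y,y'$, we require $y+y'=s+2t$ with new auxiliary variables $s,t$. This forces $s=y\oplus y'$ and $t=y\wedge y'$, and we use the appropriate one as the output of the gate.
- We require the output of the circuit to be $0$.

We have $g_i^+\oplus g_i^-=1$ exactly if $g_i\neq0$. For a given $g\in\{-1,0,1\}^I$, the system is therefore solvable if and only if the support of $g$ is safe.

The two sides of each equation differ by at most $3$. If we multiply the $j$-th equation by $4^j$ and add them all, we obtain a single equivalent equation, since the first non-zero difference would have to be divisible by $4$. We write it as
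$$\sum_i\alpha_ig_i=\sum_h\beta_h\,\omega_h ,$$
where the $\omega_h$ are the auxiliary variables. Let $m$ be the smallest number above $\sum_i|\alpha_i|+\sum_h|\beta_h|$ with $m\equiv1\pmod{30}$. The equation holds if and only if it holds modulo $m$, so we can let $K$ consist of the residues of the $\beta_h$.

Finally, $g_i^+$ has coefficient $1$ in the first equation where it appears, and all later equations carry higher powers of $4$. Its coefficient $\beta_h$ is thus non-zero. Since $|\beta_h|<m$, not all elements of $K$ are zero. ∎
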